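\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{\bf Over-redundant cooperative manipulation via sampled communication without high gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study mobile robots that move a common object. Gravity is compensated, each robot runs a continuous velocity loop with gain $\alpha$, and the velocity references are computed from sampled measurements. For the full dynamics, Rossi et al.\ proved exponential convergence with continuous measurements, large $\alpha$ and initial configurations near the target. We remove all three restrictions. For any sampling period we give an explicit centralized law that steers the system from rest, anywhere in the singularity-free ball, exponentially to the target without leaving the ball. The same law works for every $\alpha>0$ and every inertia matrix. For systems with at least three degrees of freedom we then determine which static laws achieve this for all gains and inertias while excluding sustained oscillations. The force must come from a navigation function, and the supremum of the allowable periods is given by an exact formula. Beyond it, some inertia matrix produces a periodic orbit. Finally, an example shows that the sparse information pattern, in which each robot sees only itself and the load, cannot give these guarantees in general.
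\end{abstract}

\section{INTRODUCTION}\label{sec:intro}
Teams of ground or aerial robots can carry loads that are too heavy for one vehicle. They are commonly controlled in two layers. Each robot regulates its own velocity on board, while an outer loop turns measurements of the whole mechanism into velocity references. These measurements travel over a wireless network, so the outer loop is sampled, often slowly.

One way to design the outer loop is to neglect inertia. Sampled inverse-kinematics laws were analyzed in this way for regulation in \cite{R20} and for tracking in \cite{R23}. Rossi, Tognon, Carli, Franchi and Schenato \cite{R21} extended the approach to over-redundant systems. Their Theorem~1 takes inertia into account: with continuous measurements, there are a threshold $\bar\alpha$ and a neighborhood of the target from which the dynamic model converges exponentially when the velocity gain exceeds $\bar\alpha$. For sampled measurements, the dynamic model is only simulated in \cite{R21,R23}. General emulation theory \cite{NTC,Pro} gives sufficient bounds on the period that depend on the plant, and hence on its inertia and on the velocity gain.

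A second approach is based on energy. Potential shaping \cite{TA} with a navigation function \cite{Kod} gives safe convergence in continuous time without knowledge of the inertia. In haptics, a sampled linear spring is passive when the damping exceeds half the product of stiffness and period \cite{CS}. Extensions treat nonlinear environments \cite{MCF} and delays \cite{Dio,Nuno}. For linear systems, passivity is also necessary for stability against all passive environments \cite{CH}. Our sufficiency proofs build on these ideas. We are not aware of an earlier exact sampling limit for nonlinear kinematics and nonlinear laws, or of a converse in that setting in which only the inertia matrix is varied.

This paper strengthens Theorem~1 of \cite{R21} in three directions. First, for any gain $k$ and period $T$ with $kT<2$, we give a centralized law whose linearization is that of the law of \cite{R21} with scalar gain $k$. For this law $\bar\alpha=0$, and for starts at rest the neighborhood is the whole feasible ball (Theorem~\ref{thm:design}). Sampling may be aperiodic, and the constant $2$ cannot be increased. Asynchronous updates and delays are covered if $kT<1$, where $T$ then bounds the age of the data.

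Second, for three or more degrees of freedom, we characterize the static laws that work for all gains and inertias in the sense of Definition~\ref{def:univ}, and we compute the exact sampling limit of each (Theorems~\ref{thm:ct} and~\ref{thm:main}). Only the period equal to the limit is left undecided.

Third, we examine sparse laws. The inverse-kinematics laws of \cite{R21}, continuous or periodically sampled, converge from rest on a ball of radius $R-O(1/\alpha)$ for large $\alpha$, provided their kinematic model is contractive on the ball of radius $R$ (Proposition~\ref{prop:ik}). On the other hand, there is a system for which no sparse law covers the whole ball for all inertias (Proposition~\ref{prop:sparse}).

Section~\ref{sec:model} states the model and the problem. Sections~\ref{sec:ct} and~\ref{sec:sd} treat continuous and sampled measurements. Section~\ref{sec:ex} contains the example on sparse laws, and Section~\ref{sec:concl} concludes.

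\section{MODELING AND PROBLEM FORMULATION}\label{sec:model}
\subsection{Kinematics of multi-agent systems}
We use the model of \cite{R21}. The configuration $q=(q_1,\dots,q_N,q_L)\in\R^m$ has one block for each agent and one for the load. Agent $i$ is at $p_i=h^{(i)}(q_i,q_L)$. Stacking the positions gives $p=h(q)\in\R^n$ and $\dot p=A_q\dot q$, where $A_q=\partial h(q)$ is the Jacobian.

Let $q^r$ be the target and $e=q-q^r$. We write $|\cdot|$ for the Euclidean norm and its operator norm. Given a positive diagonal matrix $D$, the symbol $\|e\|$ denotes either $|De|$ or $\max_l|(De)_l|$. The feasible ball
\[
\B=\{q:\ \|q-q^r\|<R\}
\]
is accordingly an ellipsoid or a box.

\begin{ass}
We have $n\ge m\ge3$. On a neighborhood of $\overline\B$, the map $h$ is $C^3$ and $A_q$ has full column rank.
\end{ass}
This assumption holds throughout. The bound $m\ge3$ is used only in parts 3 and 4 of Theorem~\ref{thm:main}. We set $G_q=A_q^\top A_q$, $A_q^\dagger=G_q^{-1}A_q^\top$ and $\Pi_q=A_qA_q^\dagger$.

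\subsection{System dynamics under force feedback}
An \emph{inertia matrix} is a $C^2$ symmetric positive definite matrix $M(q)$ defined near $\overline\B$. As in \cite{R21}, gravity is compensated and the agents apply the force $F=-\alpha(\dot p-u)$, where $u$ is the velocity reference. The equation $M\ddot q+C\dot q=A_q^\top F$ has the Lagrangian form
\begin{equation}\label{eq:dyn}
\frac{d}{dt}(M\dot q)-\frac12\nabla_q(\dot q^\top M\dot q)=\alpha A_q^\top(u-\dot p).
\end{equation}
The kinetic energy $E=\frac12\dot q^\top M\dot q$ therefore satisfies
\begin{equation}\label{eq:power}
\dot E=\alpha(\dot p^\top u-|\dot p|^2).
\end{equation}

\subsection{Problem Formulation}
A \emph{law} is a $C^2$ map $\kappa=(\kappa_1,\dots,\kappa_N)$ from a neighborhood of $\overline\B$ to $\R^n$. It is \emph{sparse} if $\kappa_i$ depends only on $(q_i,q_L)$. An example is the inverse-kinematics law of \cite{R21},
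\begin{equation}\label{eq:ik}
\kappa^{\rm IK}(q)=-A_qKe,
\end{equation}
with $K$ positive and diagonal. For any law we define
\[
L=\max_{q\in\overline\B}|\partial\kappa(q)A_q^\dagger|,
\]
so that $|\frac{d}{dt}\kappa(q)|\le L|\dot p|$ along every path in $\overline\B$.

We consider two kinds of schedule with bound $T>0$.
\begin{itemize}
\item \emph{Synchronous}: $u(t)=\kappa(q(t_j))$ on $[t_j,t_{j+1})$, where $t_0=0$, $t_j\to\infty$ and $0<t_{j+1}-t_j\le T$. The schedule has \emph{period} $T$ if $t_j=jT$.
\item \emph{Asynchronous}: $u_i(t)=\kappa_i(q(s_i(t)))$, where $s_i$ is piecewise constant and $\max\{0,t-T\}\le s_i(t)\le t$. This allows delays and packet losses that differ among agents.
\end{itemize}
Period $T=0$ means continuous feedback, $u(t)=\kappa(q(t))$.

\begin{defn}\label{def:univ}
A law is \emph{universal at period} $T\ge0$ if, for every inertia matrix and every $\alpha>0$, system \eqref{eq:dyn} with that period has the following properties.
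\begin{itemize}
\item[(P1)] Every solution starting at rest in $\B$ stays in $\B$ and converges to $(q^r,0)$.
\item[(P2)] The state $(q^r,0)$ is a locally exponentially stable equilibrium. It attracts every solution whose configuration stays in a compact subset of $\B$.
\end{itemize}
\end{defn}
Property (P2) excludes sustained oscillations, for instance after a push. We want to know whether universal laws exist, what they are, and how slowly they may be sampled.

\section{Feedback controller: continuous time}\label{sec:ct}
We call $\kappa$ a \emph{potential law} if $A_q^\top\kappa(q)=-\nabla U(q)$ on $\B$ for some function $U$. We extend $U$ to $\overline\B$ by continuity and normalize it by $U(q^r)=0$. Following the terminology of \cite{Kod}, a potential law is a \emph{navigation law} if
\begin{itemize}
\item $q^r$ is the only critical point of $U$ in $\B$, and $\nabla^2U(q^r)\succ0$;
\item $U$ equals a constant $\bar U$ on $\partial\B$.
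\end{itemize}
In this case $0<U<\bar U$ on $\B\setminus\{q^r\}$, because an extremum attained in $\B$ must be at $q^r$. Internal forces, that is, components of $\kappa$ in $\ker A_q^\top$, are allowed. For a potential law we put
\[
H=U+E/\alpha .
\]

We first construct navigation laws. Let $Q=\frac12e^\top G_{q^r}e$ and fix $\bar W>\max_{\overline\B}Q$. Let $P=1-\|e\|^4/R^4$ for the ellipsoid, and $P=\prod_l(1-(De)_l^4/R^4)$ for the box. For $k,\beta>0$ define
\begin{equation}\label{eq:law}
W=\bar W-(\bar W-Q)P,\qquad
\kappa(q)=-\frac{k\,(A_q^\dagger)^\top\nabla W}{\sqrt{1+2\beta W}} .
\end{equation}

\begin{prop}\label{prop:nav}
The map \eqref{eq:law} is a navigation law, with $\kappa(q^r)=0$ and $\partial\kappa(q^r)=-kA_{q^r}$.
\end{prop}
\begin{proof}
The polynomial $W$ equals $\bar W$ on $\partial\B$. On $\overline\B$ it satisfies $W\ge Q$ and $W=Q+O(|e|^4)$. On $\B\setminus\{q^r\}$,
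\[
e^\top\nabla W=2QP-(\bar W-Q)\,e^\top\nabla P>0 .
\]
Since $A_q^\dagger A_q=I$, the potential is $U=\frac k\beta(\sqrt{1+2\beta W}-1)$, which has the required properties. Finally, $\nabla W=G_{q^r}e+O(|e|^3)$ and $(A_q^\dagger)^\top G_q=A_q$.
\end{proof}

\begin{remark}
The law \eqref{eq:law} is centralized, but its cost is linear in $N$. Write $A_i$ and $B_i$ for the Jacobians of $h^{(i)}$ with respect to $q_i$ and $q_L$, and let $N_i=I-A_iA_i^\dagger$. The blocks of $(A_q^\dagger)^\top\nabla W$ are $(A_i^\dagger)^\top\nabla_iW+N_iB_iz$, where $z$ solves
\[
\Big(\sum_iB_i^\top N_iB_i\Big)z=\nabla_LW-\sum_iB_i^\top(A_i^\dagger)^\top\nabla_iW .
\]
\end{remark}

We now prove three lemmas in a form that also covers sampling. Set $\dot p=0$ for negative times, and let
\[
\delta=u-\kappa(q),\qquad Y(t)=\int_{t-T}^t|\dot p(s)|^2ds,
\]
\[
J(t)=\frac1T\int_{t-T}^t(s-t+T)|\dot p(s)|^2ds .
\]
Then $0\le J\le Y$ and $\dot J=|\dot p|^2-Y/T$. When $T=0$, all terms containing $Y$ or $J$ are omitted. For a potential law, \eqref{eq:power} gives
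\begin{equation}\label{eq:H}
\dot H=-|\dot p|^2+\dot p^\top\delta .
\end{equation}

\begin{lem}\label{lem:conv}
Let $\kappa$ be a navigation law, $0\le\theta<1$ and $q(0)\in\B$. Suppose that, while the solution is in $\B$, we have $|\delta|^2\le L^2TY$ and
\begin{equation}\label{eq:S}
0\le S\le LTY,\qquad \dot S\le\theta|\dot p|^2-\dot p^\top\delta
\end{equation}
for a piecewise $C^1$ function $S$ with only downward jumps. Then $H(t)\le H(0)$ during that time. If $q$ stays in a compact set $\mathcal C\subset\B$, then
\begin{equation}\label{eq:rate}
H(t)\le\min\{1,\,3\exp(-\lambda\min\{1,\alpha\}t)\}\,H(0),
\end{equation}
where $\lambda>0$ depends only on $h,\kappa,M,T,\theta,\mathcal C$. If $H(0)<\bar U$, this applies with $\mathcal C=\{U\le H(0)\}$.
\end{lem}
\begin{proof}
By \eqref{eq:H} and \eqref{eq:S}, $\frac d{dt}(H+S)\le-(1-\theta)|\dot p|^2$. Since $S(0)=0$ and $S\ge0$, we get $H(t)\le H(0)$. This bounds the velocity. If $H(0)<\bar U$, it also confines $q$ to $\{U\le H(0)\}$, so the solution exists for all times.

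Below, $c$ denotes constants that depend only on the data listed for $\lambda$. On $\mathcal C$, the functions $U$, $|\nabla U|^2$ and $|e|^2$ are comparable, and so are $|\dot q|$ and $|\dot p|$. Let $a=\min\{1,\alpha\}$ and introduce the usual cross term $X=\alpha^{-1}\nabla U^\top M\dot q$. Then $|X|\le c\alpha^{-1/2}H$, and hence $a|X|\le cH$. By \eqref{eq:dyn},
\begin{align*}
\dot X&\le c\alpha^{-1}|\dot p|^2-|\nabla U|^2+\nabla U^\top A_q^\top(\delta-\dot p)\\
&\le-\tfrac12|\nabla U|^2+c(1+\alpha^{-1})|\dot p|^2+cY .
\end{align*}
Put $\eta=(1-\theta)/2$ and $V=H+S+\eta J+\varepsilon aX$. Since $a(1+\alpha^{-1})\le2$, we can choose $\varepsilon>0$ independently of $\alpha$ so that
\[
\tfrac12H\le V\le\tfrac32H+cY,
\]
\[
\dot V\le-\frac\eta2|\dot p|^2-\frac\eta{2T}Y-\frac{\varepsilon a}2|\nabla U|^2 .
\]
As $a\le1$ and $a/\alpha\le1$, we have $aV\le c(a|\nabla U|^2+|\dot p|^2+Y)$. Thus $\dot V\le-\lambda aV$. The jumps of $V$ are downward and $V(0)\le\frac32H(0)$, which gives \eqref{eq:rate}.
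\end{proof}

The next lemma turns a closed curve with balanced energy into a trajectory. By an \emph{embedded loop} we mean a periodic $C^1$ curve in $\B$ with nonzero velocity that is injective over one period.

\begin{lem}\label{lem:real}
Let $\gamma$ be an embedded loop. Let $f(t)\in\R^m$ and a continuous function $E(t)>0$ have the same period as $\gamma$, with $\dot E=f^\top\dot\gamma$. Suppose that $\gamma$ is $C^4$ and $f$ is $C^2$, except at finitely many instants per period. Suppose that near each exceptional instant there is a constant $\mu_j$ with $\mu_j\ddot\gamma=f$ and $E=\frac12\mu_j|\dot\gamma|^2$. Then there is an inertia matrix for which the left-hand side of \eqref{eq:dyn} along $\gamma$ equals $f$.
\end{lem}
\begin{proof}
Define
\[
\mu(t)=\frac{2E}{|\dot\gamma|^2},\qquad
g(t)=\frac{2(\mu\ddot\gamma+\dot\mu\dot\gamma-f)}{|\dot\gamma|^2}.
\]
Near the exceptional instants, $\mu$ is constant and $g=0$. Both functions are therefore $C^2$. The identity
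$f^\top\dot\gamma=\dot E=\frac12\dot\mu|\dot\gamma|^2+\mu\dot\gamma^\top\ddot\gamma$
gives $g^\top\dot\gamma=\dot\mu$.

We construct a positive $C^2$ function $\varphi$ with $\varphi(\gamma)=\mu$ and $\nabla\varphi(\gamma)=g$. Near a nonexceptional point, the loop is a graph over a coordinate axis. Hence there is a $C^4$ function $\tau(q)$ with $\tau(\gamma(t))=t$ there. The function
\[
\mu(\tau(q))+g(\tau(q))^\top\big(q-\gamma(\tau(q))\big)
\]
has, on the loop, value $\mu$ and gradient $g+(\dot\mu-g^\top\dot\gamma)\nabla\tau=g$. It is positive on a small neighborhood. Near an exceptional point use the constant $\mu_j$, and off the loop use the constant $1$. Glue these functions with a partition of unity. On the loop the local values agree, so the derivatives of the partition cancel and the gradient remains $g$.

For $M=\varphi I$, the left-hand side of \eqref{eq:dyn} along $\gamma$ is $\mu\ddot\gamma+\dot\mu\dot\gamma-\frac12|\dot\gamma|^2g=f$.
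\end{proof}

\begin{lem}\label{lem:shape}
Let $\kappa$ be a potential law that is universal at period $T\ge0$. If $H(t)\le H(0)$ along all solutions in $\B$, then $\kappa$ is a navigation law.
\end{lem}
\begin{proof}
The equilibrium configurations are the critical points of $U$. By (P1) and (P2), $q^r$ is the only one in $\B$. A solution from rest at $q^0$ has $H(0)=U(q^0)$ and $H(t)\to0$. Hence $U\ge0$ and $\nabla^2U(q^r)\succeq0$.

Let $\Phi$ be the state transition map over one period, or over unit time if $T=0$. It is $C^1$, and differentiating the exponential bound on its iterates shows that $\partial\Phi(q^r,0)$ has spectral radius less than $1$. If $\nabla^2U(q^r)v=0$, the constant $e\equiv v$ solves the linearized closed loop. Then $(v,0)$ is fixed by $\partial\Phi(q^r,0)$, so $v=0$. Thus $\nabla^2U(q^r)\succ0$.

Now let $x$ be a smooth point of $\partial\B$ with outward normal $\nu$, and let $b=A_x^\top\kappa(x)$. Suppose that $b$ and $\nu$ are linearly independent. Choose $w$ with $w^\top b>0$ and $w^\top\nu>0$, and set $M^{-1}=ww^\top+\varepsilon I$. For small $\varepsilon>0$ we have $\nu^\top M^{-1}b>0$. The solution from rest at $x$ is
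\[
x+\tfrac12\alpha t^2M^{-1}b+o(t^2),
\]
so it leaves the convex set $\overline\B$. By continuous dependence, so do solutions from rest at nearby points of $\B$. This contradicts (P1).

Hence $\nabla U$ is normal to the boundary at each smooth point. It follows that $U$ is constant on the boundary of the ellipsoid, or on each face of the box. Adjacent faces meet, so $U$ is constant on $\partial\B$.
\end{proof}

\begin{thm}\label{thm:ct}
A law is universal at period $0$ if and only if it is a navigation law. In that case, every solution with $q(0)\in\B$ and $H(0)<\bar U$ stays in $\B$ and satisfies \eqref{eq:rate}.
\end{thm}
\begin{proof}
Sufficiency, which is essentially classical \cite{TA,Kod}, is Lemma~\ref{lem:conv} with $\delta=0$, $S=0$ and $\theta=0$.

For necessity, suppose first that $\kappa$ is not a potential law. As $\B$ is convex, the field $A_q^\top\kappa$ has positive circulation around some small oriented circle. Let $\gamma$ traverse this circle at constant speed. The integral of $|A_\gamma\dot\gamma|^2$ over one turn is proportional to the speed, so we can make it equal to the circulation. Put $f=\alpha A_\gamma^\top(\kappa(\gamma)-A_\gamma\dot\gamma)$. Then $f^\top\dot\gamma$ has zero mean, and thus a positive periodic primitive $E$. Lemma~\ref{lem:real} makes $\gamma$ a solution of \eqref{eq:dyn}, contradicting (P2).

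A universal law is therefore a potential law. By \eqref{eq:H}, Lemma~\ref{lem:shape} applies to it.
\end{proof}

\begin{remark}\label{rem:ik}
For small $\alpha$ the rate in \eqref{eq:rate} has the right order, because in continuous time $\dot H=-|\dot p|^2\ge-c\alpha H$.

Note also that \eqref{eq:ik} is never universal on the box. Its force $-G_qKe$ is nonzero at a vertex, so it cannot be normal to all the faces. By the proof of Lemma~\ref{lem:shape}, for every $K$, $T$ and $\alpha$ some constant inertia matrix violates (P1).
\end{remark}

\section{Feedback controller: Sampled Measurements}\label{sec:sd}
\subsection{The exact sampling limit}
For $x,y\in\B$, let $d(x,y)$ be the infimum of $\int|A_q\dot q|\,dt$ over paths in $\B$ from $x$ to $y$. For a potential law define
\[
\Lambda(x,y)=U(y)-U(x)+\kappa(x)^\top\big(h(y)-h(x)\big).
\]
Along any path from $x$ to $y$,
\begin{equation}\label{eq:leak}
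\Lambda(x,y)=\int\big(\kappa(x)-\kappa(q)\big)^\top\dot p\,dt .
\end{equation}
Thus $\alpha\Lambda$ is the energy injected by holding the reference $\kappa(x)$. The velocity loops dissipate at least $\alpha d(x,y)^2/T$ on such a path if it lasts at most $T$. This suggests the definition
\begin{equation}\label{eq:Tstar}
\frac1{T^*}=\sup_{x,y\in\B,\ x\ne y}\frac{\max\{\Lambda(x,y),0\}}{d(x,y)^2}.
\end{equation}
By \eqref{eq:leak}, $|\Lambda|\le\frac L2d^2$, and therefore
\begin{equation}\label{eq:TL}
2/L\le T^*\le\infty .
\end{equation}
The number $T^*$ depends on neither $M$ nor $\alpha$. For linear $h$ and the law \eqref{eq:ik} with $K=kI$, we have $\Lambda=\frac k2d^2$. Then $T^*=2/k$, which is the bound of \cite{CS}.

\begin{thm}\label{thm:main}
Let $\kappa$ be a law and $T>0$.
\begin{enumerate}
\item If $\kappa$ is a navigation law and $T<T^*$, then $\kappa$ is universal at period $T$. Moreover, for every inertia matrix, every $\alpha>0$ and every synchronous schedule with bound $T$, each solution with $q(0)\in\B$ and $H(0)<\bar U$ stays in $\B$ and satisfies \eqref{eq:rate}. The constant $\lambda$ is independent of $\alpha$ and of the schedule, and is uniform over $H(0)\le U_0$ for each $U_0<\bar U$.
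\item If $\kappa$ is a navigation law and $LT<1$, the same invariance and estimate hold for all asynchronous schedules with bound $T$.
\item Suppose that $\kappa$ is not a potential law, or that it is one and $T>T^*$. Then for every $\alpha>0$ there is an inertia matrix for which \eqref{eq:dyn}, sampled with period $T$, has a nonconstant periodic solution in $\B$.
\item If $\kappa$ is universal at period $T$, then it is a navigation law and $T\le T^*$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Part 1.} Let $\theta=T/T^*$. On $[t_j,t_{j+1})$ put
\[
S(t)=\theta\int_{t_j}^t|\dot p|^2ds-\Lambda(q(t_j),q(t)).
\]
The Cauchy--Schwarz inequality gives
\[
d(q(t_j),q(t))^2\le\Big(\int_{t_j}^t|\dot p|\Big)^2\le T\int_{t_j}^t|\dot p|^2 .
\]
Hence $|\delta|^2\le L^2TY$, and $S\ge0$ by \eqref{eq:Tstar}. Since $\theta\le LT/2$ and $|\Lambda|\le\frac L2d^2$, we also have $S\le LTY$. By \eqref{eq:leak}, $\dot S=\theta|\dot p|^2-\dot p^\top\delta$. At each sampling instant $S$ drops to zero. Lemma~\ref{lem:conv} now gives all the claims, because a start at rest in $\B$ has $H(0)<\bar U$.

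\emph{Part 2.} Let $\Theta(t,s)$ be the coordinate projection onto the agents with $s_i(t)\le s$. Then
\[
\delta(t)=-\int_{\max\{0,t-T\}}^t\Theta(t,s)\,\frac d{ds}\kappa(q(s))\,ds ,
\]
so $|\delta|\le L\int_{t-T}^t|\dot p|$. This yields $|\delta|^2\le L^2TY$ and
\[
\dot p^\top\delta\le\tfrac{LT}2|\dot p|^2+\tfrac L2Y .
\]
Thus \eqref{eq:S} holds with $S=\frac{LT}2J$ and $\theta=LT$, and Lemma~\ref{lem:conv} applies.

\emph{Part 3.} We proceed in four steps.

\noindent{\bf Step 1} (a cycle that gains energy). We claim that there are points $x_0,\dots,x_\ell=x_0$ in $\B$ with
\begin{equation}\label{eq:cycle}
\sum_{j<\ell}\Big[\kappa(x_j)^\top\big(h(x_{j+1})-h(x_j)\big)-\frac{d(x_j,x_{j+1})^2}T\Big]>0 .
\end{equation}
If $\kappa$ is not a potential law, take equally spaced points on a circle of positive circulation. As $\ell\to\infty$, the sum of the first terms tends to the circulation, while the sum of the second terms is $O(1/\ell)$.

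If $\kappa$ is a potential law and $T>T^*$, choose $x_0,x_1$ with $\Lambda(x_0,x_1)>d(x_0,x_1)^2/T$. Return from $x_1$ to $x_0$ along the segment in $\ell-1$ equal steps. The increments of $U$ sum to zero, so the left-hand side of \eqref{eq:cycle} equals $\sum_j(\Lambda-d^2/T)$. The return steps contribute $O(1/\ell)$, which proves the claim.

\noindent{\bf Step 2} (an embedded loop). For an $\ell T$-periodic curve $\gamma$ in $\B$, set $u_j=\kappa(\gamma(jT))$ and
\[
w_j(\gamma)=\int_{jT}^{(j+1)T}\big(u_j^\top A_\gamma\dot\gamma-|A_\gamma\dot\gamma|^2\big)dt ,
\]
with indices modulo $\ell$. Join $x_j$ to $x_{j+1}$ by a nearly shortest path, traversed in time $T$ with $|A_\gamma\dot\gamma|$ constant. By \eqref{eq:cycle}, the resulting curve has $\sum_jw_j>0$.

Each $w_j$ is continuous in the Sobolev norm $W^{1,2}$. We may therefore mollify the curve and then, since $m\ge3$, apply Theorem~\ref{thm:whitney} of the Appendix. This gives a smooth embedded loop $\gamma$ with $\sum_jw_j>0$.

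Choose numbers $E_0,\dots,E_\ell=E_0$ such that
\begin{equation}\label{eq:Ej}
E_{j+1}-E_j<\alpha w_j,\qquad
E_j>\alpha\max_{\overline\B}|\kappa|\,\operatorname{diam}h(\overline\B).
\end{equation}
To do so, take the increments $\alpha(w_j-\frac1\ell\sum_iw_i)$ and a large $E_0$.

\noindent{\bf Step 3} (the sampling instants). The force jumps at $jT$, so the acceleration must jump too. Let $\mu_j=2E_j/|\dot\gamma(jT)|^2$. Near $jT$, let $z_j$ be the $C^1$ solution of
\[
\mu_j\ddot z=\alpha A_z^\top(u-A_z\dot z)
\]
that has the position and velocity of $\gamma$ at $jT$. Here $u=u_{j-1}$ before $jT$ and $u=u_j$ after it. The curve $z_j$ is $C^4$ on each side of $jT$. Moreover $z_j-\gamma=O(|t-jT|^2)$, and the derivative of this difference is $O(|t-jT|)$.

Let $\zeta$ be a smooth function supported in $(-1,1)$ and equal to $1$ near $0$. For $0<\sigma<T/3$, replace $\gamma$ near each $jT$ by
\[
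\gamma+\zeta\big((t-jT)/\sigma\big)(z_j-\gamma).
\]
The change is $O(\sigma)$ in $C^1$, and it preserves positions and velocities at the sampling instants. For small $\sigma$, the new $\gamma$ is still an embedded loop and \eqref{eq:Ej} still holds.

\noindent{\bf Step 4} (exact balance). On the $j$th interval, replace $\gamma$ by $\gamma\circ\psi$, where $\psi$ is an increasing smooth diffeomorphism equal to the identity outside the middle third. The first term of $w_j$ does not change. The dissipated term is at least a positive constant times $\int\dot\psi^2$, so it can be made arbitrarily large. It varies continuously along convex combinations of $\psi$ and the identity. We can therefore arrange that $\alpha w_j=E_{j+1}-E_j$ for every $j$.

Let $f=\alpha A_\gamma^\top(u_j-A_\gamma\dot\gamma)$ on the $j$th interval, and let $E(t)=E_0+\int_0^tf^\top\dot\gamma$. Then $E$ is periodic and $E(jT)=E_j$. On the $j$th interval, \eqref{eq:Ej} gives
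\[
E(t)\ge E_{j+1}-\alpha u_j^\top\big(h(\gamma((j+1)T))-h(\gamma(t))\big)>0 .
\]
Near $jT$ we have $\mu_j\ddot\gamma=f$, and hence $E=\frac12\mu_j|\dot\gamma|^2$. By Lemma~\ref{lem:real}, $\gamma$ solves the sampled closed loop for some inertia matrix.

\emph{Part 4.} By part 3 and (P2), $\kappa$ is a potential law with $T\le T^*$. The function $S$ of part 1 is nonnegative. Since $\theta\le1$, the sum $H+S$ does not increase. Thus $H(t)\le H(0)$, and Lemma~\ref{lem:shape} concludes the proof.
\end{proof}

In particular, when the inertia is arbitrary, periodic and aperiodic synchronous sampling have the same limit.

\subsection{Off-line procedure (choice of the gains)}
For \eqref{eq:law}, the limit $T^*$ can be brought arbitrarily close to the one imposed by the linearization.

\begin{thm}\label{thm:design}
There is a constant $c_*$, depending only on $h$, $\B$ and $\bar W$, such that the law \eqref{eq:law} satisfies
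\begin{equation}\label{eq:L}
L\le k(1+c_*/\sqrt\beta).
\end{equation}
Moreover:
\begin{enumerate}
\item Let $kT<2$ and choose $\beta$ with $kT(1+c_*/\sqrt\beta)<2$. Then \eqref{eq:law} is universal at period $T$. For every inertia matrix, every $\alpha>0$ and every synchronous schedule with bound $T$, each solution starting at rest in $\B$ stays in $\B$ and converges exponentially to $(q^r,0)$.
\item If $kT(1+c_*/\sqrt\beta)<1$, the last statement also holds for asynchronous schedules with bound $T$.
\item Let $kT>2$, and take any law with $\kappa(q^r)=0$ and $\partial\kappa(q^r)=-kA_{q^r}$. For each inertia matrix and all large $\alpha$, the equilibrium is unstable at period $T$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $y=(A_q^\dagger)^\top\nabla W$ and $\chi=(1+2\beta W)^{-1/2}$. Differentiating $\kappa=-k\chi y$ gives
\[
\partial\kappa\,A_q^\dagger=-k\chi\big(\partial y\,A_q^\dagger-\beta\chi^2yy^\top\big).
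\]
In what follows, constants do not depend on $k$ or $\beta$. The map $y$ is $C^2$, with $y(q^r)=0$ and $\partial y(q^r)=A_{q^r}$. Hence, on $\overline\B$,
\[
|\partial y\,A_q^\dagger-\Pi_q|\le c|e|,\qquad |y|^2\le2Q+c|e|^3 .
\]
Since $W\ge Q$, for $e\neq0$ we have
\[
\beta\chi^2|y|^2\le\frac{|y|^2}{2Q}\le1+c|e|,\qquad \chi|e|\le\frac c{\sqrt\beta} .
\]
The vector $y$ lies in the range of the orthogonal projection $\Pi_q$. The symmetric matrix $\Pi_q-\beta\chi^2yy^\top$ therefore has eigenvalues in $\{0,1,1-\beta\chi^2|y|^2\}$, and its norm is at most $1+c|e|$. Thus $|\partial\kappa\,A_q^\dagger|\le k\chi(1+c|e|)$, which proves \eqref{eq:L}. Parts 1 and 2 follow from Proposition~\ref{prop:nav}, \eqref{eq:TL} and Theorems~\ref{thm:ct} and~\ref{thm:main}.

For part 3, the linearized loop is
\begin{equation}\label{eq:lin}
M(q^r)\ddot e=-\alpha G_{q^r}\big(\dot e+k\,e(jT)\big).
\end{equation}
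Simultaneous diagonalization of $M(q^r)$ and $G_{q^r}$ gives scalar modes $\ddot x=-\alpha\omega(\dot x+kx(jT))$ with $\omega>0$. As $\alpha\to\infty$, the period map of each mode tends to $(x,\dot x)\mapsto((1-kT)x,-kx)$. This map has the eigenvalue $1-kT<-1$.
\end{proof}

A large $\beta$ has a price. The references are $O(k/\sqrt\beta)$, so the approach from far away is slow when $kT$ is close to $2$.

\subsection{The inverse-kinematics law}
We return to the laws of \cite{R21}. Call a feedback \emph{$\rho$-contractive}, with $0<\rho<1$, in either of two cases.
\begin{itemize}
\item $T=0$ and $\kappa=\kappa^{\rm IK}$. We set $\Delta=1$ and $\rho=\exp(-\min_lK_{ll})$.
\item $T>0$, sampling is periodic, and $\kappa$ is any map on $\B$, possibly discontinuous, with $|\kappa(q)|\le c_0\|e\|$. We set $\Delta=T$ and require that all solutions of the kinematic model $\dot q=A_q^\dagger u$ starting in $\B$ satisfy
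\begin{equation}\label{eq:contr}
\max_{[0,\Delta]}\|e(t)\|\le\|e(0)\|,\qquad\|e(\Delta)\|\le\rho\|e(0)\| .
\end{equation}
\end{itemize}
In the first case \eqref{eq:contr} holds automatically, since the kinematic model is $\dot e=-Ke$. In the second case it is the property that the off-line and on-line gains of \cite{R21} are designed to achieve; see also \cite[Def.~3]{R23}. The second part of the next result is a Tikhonov-type estimate \cite[Ch.~11]{Khalil}.

\begin{prop}\label{prop:ik}
Fix an inertia matrix.
\begin{enumerate}
\item If $K=kI$ and $0\le kT<2$, then \eqref{eq:ik} at period $T$ is locally exponentially stabilizing for every $\alpha>0$.
\item For each $\rho$-contractive feedback there is $\Gamma>0$ with the following property. If $\alpha>\Gamma/(1-\rho)$ and
\[
r_0:=\|e(0)\|+\frac\Gamma\alpha\big(\|e(0)\|+|\dot q(0)|\big)<R,
\]
then the solution of \eqref{eq:dyn} stays in $\B$ and
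\[
\|e(t)\|\le(\rho+\Gamma/\alpha)^{\lfloor t/\Delta\rfloor}r_0 .
\]
\end{enumerate}
\end{prop}
\begin{proof}
\emph{Part 1.} The laws \eqref{eq:ik} and \eqref{eq:law} have the same linearized closed loop. By Theorem~\ref{thm:design}, its transition map over one period (unit time if $T=0$) has spectral radius less than $1$.

\emph{Part 2.} Put $\epsilon=1/\alpha$, $x=\|e(0)\|$ and $v=|\dot q(0)|$, and assume $\epsilon v\le R$. Consider an initial subinterval of $[0,\Delta]$ on which $q\in\B$, and let $\hat x$ be the supremum of $\|e\|$ there. Then $|u|\le c\hat x$. By \eqref{eq:power}, $\dot E\le\frac\alpha2(|u|^2-|\dot p|^2)$, so for some $\omega>0$
\[
|\dot q(t)|\le c\big(v\exp(-\omega\alpha t)+\hat x\big).
\]
Equation \eqref{eq:dyn} can be written as
\[
\dot q=A_q^\dagger u-\epsilon\frac d{dt}(G_q^{-1}M\dot q)+\epsilon\,O(|\dot q|^2).
\]
After integration, the last two terms are bounded by
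\[
c\epsilon(v+\hat x+\epsilon v^2+\hat x^2)\le c'\epsilon(v+\hat x).
\]
Let $\bar e$ be the kinematic solution from the same configuration. Its vector field is uniformly Lipschitz on the convex set $\overline\B$, so Gronwall's inequality gives $\|e-\bar e\|\le c\epsilon(v+\hat x)$. By \eqref{eq:contr}, $\hat x\le2x+2c\epsilon v$ when $c\epsilon\le\frac12$. Hence there is $c_1\ge1$ such that, for $\epsilon\le1/(2c_1)$,
\[
\|e-\bar e\|\le c_1\epsilon(x+v),\qquad|\dot q(\Delta)|\le c_1(x+\epsilon v),
\]
where the second bound applies if the subinterval is all of $[0,\Delta]$.

Set $\Gamma=2c_1^2/\rho$ and $Z=\|e\|+c_1\epsilon|\dot q|/\rho$. The hypotheses imply $\epsilon\le1/(2c_1)$ and $\epsilon v\le R$. We obtain
\[
\|e(t)\|\le(1+c_1\epsilon)Z(0)\le r_0<R .
\]
The solution therefore stays in $\B$ up to time $\Delta$, and
\begin{align*}
Z(\Delta)&\le\rho x+c_1\epsilon(x+v)+\frac{c_1^2\epsilon}\rho(x+\epsilon v)\\
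&\le(\rho+\Gamma\epsilon)Z(0).
\end{align*}
The condition $(1+c_1\epsilon)Z<R$, which implies $\epsilon|\dot q|\le R$, is thus preserved. Iteration proves the claim.
\end{proof}

For starts at rest, part 2 enlarges the unspecified neighborhood in \cite[Thm.~1]{R21} to the ball of radius $R/(1+\Gamma/\alpha)$. It also proves the sampled version that was tested numerically there, whenever the gains are bounded and \eqref{eq:contr} holds.

\section{An Example: Limits of Sparse Feedback}\label{sec:ex}
Unlike \eqref{eq:ik}, the law \eqref{eq:law} is not sparse. We show that this cannot be avoided in general, even if the agents have memory.

Take three agents, scalar coordinates $q_1,q_2,q_3,q_L$, and
\[
p_1=q_1+q_L,\qquad p_2=(q_2,q_L),\qquad p_3=(q_3,q_L).
\]
This system is over-redundant, with $n=5$ and $m=4$. Let $q^r=0$, $D=I$ and
\[
E=\tfrac12\big(\mu\dot p_1^2+|\dot p_2|^2+|\dot p_3|^2\big),
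\]
where $\mu>0$ is the mass of the first agent.

\begin{prop}\label{prop:sparse}
Fix $\alpha>0$. Suppose that the agents use a sparse law in continuous time. Alternatively, fix a synchronous schedule and let $u_i$ on the $j$th interval be any bounded function, depending on $i$ and $j$, of the samples of $(q_i,q_L)$ taken so far. In both cases, and for both norms, (P1) fails for some $\mu$.
\end{prop}
\begin{proof}
Suppose that (P1) holds for all $\mu$. Start at rest with $q_1=q_L=0.7R$ and $q_2=q_3=0$, which is a point of $\B$ for both norms.

In the coordinates $(p_1,q_2,q_3,q_L)$ the inertia matrix is diagonal. The closed-loop equations of the last three coordinates involve neither $p_1$ nor $\mu$. Hence there is a time $\bar t$, independent of $\mu$, with $|q_L(\bar t)|<0.2R$.

The remaining equation is $\mu\ddot p_1=\alpha(u_1-\dot p_1)$. On $[0,\bar t]$ we have $|u_1|\le\bar u$, with $\bar u$ independent of $\mu$. Therefore
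\[
|p_1(\bar t)-1.4R|\le\frac{\alpha\bar u\bar t^{\,2}}{2\mu}<0.2R
\]
for large $\mu$. Then $q_1(\bar t)=p_1(\bar t)-q_L(\bar t)>R$, a contradiction.
\end{proof}

\section{Conclusions}\label{sec:concl}
With a centralized outer loop, exponential regulation from rest on the whole feasible ball requires neither a high velocity gain nor fast sampling. The universal static laws are the navigation laws, and \eqref{eq:Tstar} is their exact synchronous sampling limit.

This limit is a worst case over all inertia matrices, so a particular mechanism may tolerate longer periods. We have not settled convergence at $T=T^*$, and we do not claim that the asynchronous condition $LT<1$ is necessary. As in \cite{R21}, the model assumes exact gravity compensation and continuous local velocity loops.

\appendices
\section{Whitney's theorem for loops}
We use the following case of the openness and density theorems for embeddings \cite[Ch.~2]{Hirsch}.
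\begin{thm}\label{thm:whitney}
The $C^1$ embeddings of the circle in $\R^m$ form an open set in the $C^1$ topology. If $m\ge3$, every smooth map from the circle to $\R^m$ is a $C^1$ limit of smooth embeddings.
\end{thm}

\begin{thebibliography}{99}
\bibitem{R20} E. Rossi, M. Tognon, R. Carli, L. Schenato, J. Cort\'es, and A. Franchi, ``Cooperative aerial load transportation via sampled communication,'' \emph{IEEE Control Syst. Lett.}, vol. 4, 2020.
\bibitem{R23} E. Rossi, M. Tognon, L. Ballotta, R. Carli, J. Cort\'es, A. Franchi, and L. Schenato, ``Coordinated multi-robot trajectory tracking control over sampled communication,'' \emph{Automatica}, 2023, arXiv:2112.00165.
\bibitem{R21} E. Rossi, M. Tognon, R. Carli, A. Franchi, and L. Schenato, ``Control of over-redundant cooperative manipulation via sampled communication,'' arXiv:2112.01107, 2021.
\bibitem{NTC} D. Ne\v si\'c, A. R. Teel, and D. Carnevale, ``Explicit computation of the sampling period in emulation of controllers for nonlinear sampled-data systems,'' \emph{IEEE Trans. Autom. Control}, vol. 54, 2009.
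\bibitem{Pro} A. V. Proskurnikov, ``Does sample-time emulation preserve exponential stability?'' in \emph{Proc. HSCC}, 2020.
\bibitem{TA} M. Takegaki and S. Arimoto, ``A new feedback method for dynamic control of manipulators,'' \emph{J. Dyn. Syst. Meas. Control}, vol. 103, 1981.
\bibitem{Kod} D. E. Koditschek, ``The control of natural motion in mechanical systems,'' \emph{J. Dyn. Syst. Meas. Control}, vol. 113, 1991.
\bibitem{CS} J. E. Colgate and G. Schenkel, ``Passivity of a class of sampled-data systems: Application to haptic interfaces,'' in \emph{Proc. Amer. Control Conf.}, 1994, pp. 3236--3240.
\bibitem{MCF} B. E. Miller, J. E. Colgate, and R. A. Freeman, ``Guaranteed stability of haptic systems with nonlinear virtual environments,'' \emph{IEEE Trans. Robot. Autom.}, vol. 16, 2000.
\bibitem{Dio} N. Diolaiti, G. Niemeyer, F. Barbagli, and J. K. Salisbury, ``Stability of haptic rendering: Discretization, quantization, time delay, and Coulomb effects,'' \emph{IEEE Trans. Robot.}, vol. 22, 2006.
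\bibitem{Nuno} E. Nu\~no, R. Ortega, N. Barabanov, and L. Basa\~nez, ``A globally stable PD controller for bilateral teleoperators,'' \emph{IEEE Trans. Robot.}, vol. 24, 2008.
\bibitem{CH} J. E. Colgate and N. Hogan, ``Robust control of dynamically interacting systems,'' \emph{Int. J. Control}, vol. 48, 1988.
\bibitem{Khalil} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.
\bibitem{Hirsch} M. W. Hirsch, \emph{Differential Topology}. Springer, 1976.
\end{thebibliography}
\end{document}
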